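# From Hopfield to Edwards–Anderson: A spin-glass phase on hierarchical networks with Gaussian patterns and random gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hopfield model on Dyson's hierarchy, with a fixed number $p\ge2$ of Gaussian patterns and synapses decaying as the power $2\rho$ of the distance. Each community carries an independent gain, uniform in $[1,1+\varepsilon]$, with $\varepsilon>0$ arbitrarily small. We prove that for $3/4\le\rho<1$ all equilibrium Mattis overlaps vanish at every positive temperature, both globally and in large communities. The network can nevertheless freeze. For $p=2$, $3/4\le\rho\le0.848$, and for $p=3$, $3/4\le\rho\le0.785$, it has Edwards–Anderson order at low temperature, with an order parameter tending to one as the temperature vanishes. In this phase the susceptibility is infinite and the overlaps of a community decay no faster than a power of its size. The same holds for every $p\ge2$ and every $\rho\in[3/4,1)$ after a suitable periodic modulation of the level weights. A Hebbian network with summable couplings can thus be a spin glass at finite load.

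---

Cortical networks are modular and their synapses weaken with distance, whereas the classical theory of associative memory is a mean-field theory. Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani [1] introduced a metric by placing Hebb's rule on Dyson's hierarchy [2]. Using free-energy bounds, signal-to-noise estimates and simulations, they argued that such a network retrieves binary patterns either serially or in parallel, one per community. These methods do not identify the equilibrium phases, and we take up that question here.

In mean-field theory a finite load gives nonzero overlaps at low temperature, for binary [3] and for Gaussian [4] patterns. The spin-glass phase, where neurons freeze while all overlaps vanish, requires an extensive load [5]. We prove that on the hierarchy two Gaussian patterns can be enough.

The model is also a hierarchical version of the random-anisotropy magnet [6] in its strong-anisotropy limit. There the Imry–Ma argument [7] predicts zero magnetization, and the nature of the low-temperature state is an old problem. Aharony and Pytte proposed a phase with infinite susceptibility [8]. Renormalization predicts quasi-long-range order at weak anisotropy [9], and simulations indicate a spin-glass transition at strong anisotropy [10]. We know of no proof of such a phase in a finite-component model of this kind.

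The random-field effect of the patterns was studied in the Kac–Hopfield chain in [11]. Spin-glass order has been proved on diamond lattices [12] and, very recently, for hierarchical and long-range chains [13], but those works concern independent bonds. On the line, independent centred bonds decaying with a power larger than $3/2$ give a unique Gibbs state [14]. The transition found here rests on the correlations between Hebbian synapses.

We proceed in three steps. First, two sibling communities can choose their relative sign, which makes the retrieval signal grow faster than the couplings decay. Second, we prove that the angle between the overlap vectors of two replicas is nearly conserved from one level to the next. Together these facts give freezing. Third, the same conservation law, combined with the argument of Aizenman and Wehr [15], excludes retrieval.

***The model and the results.*** A community of level $l\ge0$ is a set $B=\{(j-1)2^l+1,\dots,j2^l\}$. For $l\ge1$ it is the union of two children $B_1,B_2$. We write $V_l=\{1,\dots,2^l\}$. For neurons $\sigma_i=\pm1$, define $H_B=0$ at level zero and

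$$H_B=H_{B_1}+H_{B_2}-\frac{J_Bw_l}{2\cdot4^{\rho l}}\sum_{\mu=1}^p\sum_{i,j\in B}\xi_i^\mu\xi_j^\mu\sigma_i\sigma_j,\qquad \tfrac12<\rho<1. \tag{1}$$

The entries $\xi_i^\mu$ are standard Gaussian, the gains $J_B$ are uniform in $[1,1+\varepsilon]$ with $0<\varepsilon\le1$, and all these variables are independent. The weights $w_l\in(0,1]$ are deterministic, with period $r$. The main case is $w\equiv1$, where each synapse is within a factor $1+\varepsilon$ of the Hebb–Dyson synapse of [1] built from the same patterns.

Regard $\xi_i$ as a vector in $\mathbb R^p$ and set

$$M_B=\sum_{i\in B}\xi_i\sigma_i,\quad m_B=\frac{M_B}{|B|},\quad A_B=\sum_{i\in B}|\xi_i|,\quad \kappa_l=\beta w_l4^{-\rho l},\quad K_B=J_B\kappa_l .$$

Thus $m_B$ is the vector of Mattis overlaps of $B$. For a stimulus $h\in\mathbb R^p$, let $\omega_{B,h}$ be the Gibbs measure with weight

$$\exp(-\beta H_B+h\cdot M_B)=\exp\Big(\tfrac12\sum_{D\subseteq B}K_D|M_D|^2+h\cdot M_B\Big),$$

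where $D$ runs over communities of positive level. Its partition function is $Z_B(h)$ and its average is $\langle\cdot\rangle_{B,h}$. We write $k$ for the subscript $V_k$ and omit $h$ when it is zero. The pressure is $\alpha(h)=\lim_k\alpha_k(h)$, where $\alpha_k(h)=2^{-k}\mathbb E\log Z_k(h)$.

**Theorem 1 (no retrieval).** *Let $p\ge2$, $3/4\le\rho<1$, $\varepsilon>0$, and let $w$ be any periodic sequence as above. For every $\beta>0$,*

$$\alpha(h)-\alpha(0)=o(|h|)\quad(h\to0),\qquad \lim_{n\to\infty}\ \sup_{k\ge n}\ \mathbb E\langle|m_{V_n}|^2\rangle_k=0 .$$

For $u$ uniform on the unit sphere of $\mathbb R^p$, put $\gamma_p=\log_2\mathbb E\sqrt{2+2|u\cdot e_1|}\in(\frac12,1)$. In particular,

$$\gamma_2=\log_2\frac{4\sqrt2}{\pi}\approx0.8485,\qquad \gamma_3=\log_2\frac{8-2\sqrt2}{3}\approx0.7856 .$$

**Theorem 2 (freezing).** *Let $p\ge2$, $\varepsilon>0$ and $\frac12<\rho<\gamma<1$. Assume one of the following:*

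- *(A) $w\equiv1$, $r=1$ and $\gamma=\gamma_p$;*
- *(B) $2^{r(1-\gamma)}\ge32p^2$, with $w_l=1$ when $r$ divides $l$ and $w_l=4^{-r}$ otherwise.*

*Then there is $\beta_0<\infty$ such that:*

*(a) $\displaystyle\lim_{\beta\to\infty}\inf_k\min_{i,j\in V_k}\mathbb E\langle\sigma_i\sigma_j\rangle_k^2=1$. For each large $\beta$ there is almost surely more than one infinite-volume Gibbs state.*

*(b) For each $\gamma'\in(\rho,\gamma)$ there is $n_0$ such that, for all $\beta\ge\beta_0$ and $k\ge n\ge n_0$,*
$$\mathbb E\,\omega_k\big(|M_{V_n}|\le2^{\gamma'n}\big)\le2^{-n}.$$

*(c) If $\rho\ge3/4$ and $\beta\ge\beta_0$, then for $|h|\le1$,*
$$\alpha(h)-\alpha(0)\ge c_\beta|h|^\nu,\qquad \nu=\frac{2\rho-1}{2\rho+\gamma-2}\in(1,2).$$

**Corollary (spin-glass phase).** *Let $\varepsilon>0$. Suppose that $w\equiv1$, $p\in\{2,3\}$ and $3/4\le\rho<\gamma_p$; or that $p\ge2$, $3/4\le\rho<1$ and $w$ is as in (B) for some $\gamma\in(\rho,1)$. Then at all sufficiently low positive temperatures the network has Edwards–Anderson order, vanishing Mattis overlaps and infinite susceptibility.*

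This phase is separated from a paramagnetic one. Indeed, the Griffiths–Ginibre comparison and Fisher's bound [16] bound $|\langle\sigma_i\sigma_j\rangle_k|$ by the sum, over self-avoiding paths from $i$ to $j$, of the products of the absolute couplings times $\beta$. The paths of $n$ steps from $i$ contribute at most $(Cp\beta)^n$ in mean. Hence $\sum_j\mathbb E|\langle\sigma_i\sigma_j\rangle_k|\le2$ for small $\beta$.

***Preliminaries.*** Constants $c,C>0$ may depend on the fixed parameters, but not on the levels, on $h$, or (unless stated) on $\beta$. Note that $\kappa_l\le K_B\le2\kappa_l$ and $\kappa_l/\kappa_n\asymp4^{-\rho(l-n)}$. Almost surely no $M_B(\sigma)$ vanishes, and we write $\hat M_B=M_B/|M_B|$.

The law of the disorder is invariant under automorphisms of the tree. It is also invariant under applying an orthogonal map to all the $\xi_i$ in one community. That map leaves $H_B$ unchanged for the community $B$ concerned.

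For $B\subseteq V_k$, the logarithm of the weight of $\omega_{k,h}$ is the sum of three terms: $-\beta H_B$, a term involving only the outside of $B$, and

$$\tfrac12\tilde K_B|M_B|^2+h_B\cdot M_B,\qquad \tilde K_B=\sum_{D\supsetneq B}K_D,\qquad h_B=h+\sum_{D\supsetneq B}K_DM_{D\setminus B}. \tag{2}$$

Here and below ancestors $D$ lie in $V_k$. The outside term defines the *cavity* system, and $h_B$ depends only on the outside.

The interactions above level $n$ lie between $0$ and $\frac12\sum K_DA_D^2$, summed over those levels. Hence, as in [1,17], the pressure exists and

$$0\le\alpha(h)-\alpha_n(h)\le C\beta\,2^{(1-2\rho)n}. \tag{3}$$

The same bound and the law of large numbers give $2^{-k}\log Z_k(h)\to\alpha(h)$ in $L^1$. The function $\alpha$ is convex and radial.

***Growth of the signal.*** For an isolated community of level $n\ge1$, define

$$R_B=\langle|M_B|\rangle_B,\qquad Q_B=\langle|M_B|^2\rangle_B,\qquad \Delta_B=\log\frac{Z_B}{Z_{B_1}Z_{B_2}} .$$

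We use $R_B$ and $Q_B$ at level zero as well. Convexity in $K_B$ and spin-flip symmetry give

$$\tfrac12K_B(Q_{B_1}+Q_{B_2})\le\Delta_B\le\tfrac12K_BQ_B, \tag{4}$$

and directly from the definition,

$$\omega_B(|M_B|\le x)\le\exp\big(\tfrac12K_Bx^2-\Delta_B\big). \tag{5}$$

By (4), $Q_B\ge Q_{B_1}+Q_{B_2}$. So the sum of $\Delta_D$ over the subcommunities of level $l<n$ is at most $\kappa_l(Q_{B_1}+Q_{B_2})\le2(\kappa_l/\kappa_n)\Delta_B$. Consequently, if $D$ runs over the subcommunities of level $m<n$,

$$\log\frac{Z_B}{\prod_DZ_D}\le\Gamma\Delta_B,\qquad \Gamma=1+2\sum_{m<l<n}\frac{\kappa_l}{\kappa_n}\le C4^{n-m}. \tag{6}$$

**Lemma 1.** *Under the assumptions of Theorem 2 there are $\beta_0,c>0$ such that $\mathbb P(R_B\ge c2^{\gamma n})\ge c$ whenever $\beta\ge\beta_0$ and the level $n$ of $B$ is a multiple of $r$.*

*Proof in case (A).* Let $\langle\cdot\rangle_0$ be the average over the two uncoupled children, and put $s=|\hat M_{B_1}\cdot\hat M_{B_2}|$. Then

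$$\max_\pm|M_{B_1}\pm M_{B_2}|\ \ge\ (|M_{B_1}|+|M_{B_2}|)\sqrt{(1+s)/2},$$

because the squares differ by $\frac{1-s}2(|M_{B_1}|-|M_{B_2}|)^2$. Write the $\langle\cdot\rangle_0$ average of the right side as $T=(R_{B_1}+R_{B_2})W_B$, so that $W_B\le1$.

Flipping one child and using Jensen's inequality gives $e^{\Delta_B}\ge\frac12e^{K_BT^2/2}$. By (5), $\omega_B(|M_B|\le x)\le2e^{-K_B(T-x)^2/2}$ for $0\le x\le T$. Integrating in $x$,

$$R_B\ge(R_{B_1}+R_{B_2})W_B-b_n,\qquad b_n=\sqrt{2\pi/\beta}\;2^{\rho n}.$$

Define $Y_{\{i\}}=|\xi_i|$ and $Y_B=\big((Y_{B_1}+Y_{B_2})W_B-b_n\big)_+$. Then $Y_B\le R_B$. Rotating the patterns in $B_2$ changes neither $Y_{B_2}$ nor $\omega_{B_2}$, and the Haar average of $W_B$ over such rotations is $2^{\gamma-1}$. Thus $y_n=\mathbb EY_{V_n}$ satisfies

$$2^\gamma y_{n-1}-b_n\le y_n\le2^\gamma y_{n-1},\qquad \mathbb EY_{V_n}^2\le2\,\mathbb EY_{V_{n-1}}^2+2y_{n-1}^2 .$$

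Since $\gamma>\rho$, we get $y_n\ge\frac12y_02^{\gamma n}$ for large $\beta$. Since $\gamma>1/2$, we get $\mathbb EY_{V_n}^2\le C4^{\gamma n}$. The Paley–Zygmund inequality concludes the proof.

*Proof in case (B).* We show by induction that $\mathbb P(R_B\ge\frac122^{\gamma n})\ge\frac12$. This holds at level zero. Let $D$ run over the $b=2^r$ subcommunities of level $m=n-r$, and put

$$R=\tfrac122^{\gamma m},\qquad T=\sum_D\langle|M_D\cdot e_1|\rangle_D .$$

By the induction hypothesis and symmetry, each summand truncated at $R$ has mean at least $R/(2p)$. Chebyshev's inequality gives $T\ge bR/(4p)\ge2\cdot2^{\gamma n}$ with probability at least $1-16p^2/b\ge\frac12$.

In (6) we have $\Gamma\le2$. Choosing the signs of the $b$ subcommunities and using Jensen's inequality therefore gives $2\Delta_B\ge\frac12K_BT^2-b\log2$. By (5), $\omega_B(|M_B|\le T/2)\le e^{b-K_BT^2/8}$. On the above event $K_BT^2\ge4\beta$, so this is at most $1/2$ for $\beta\ge2(b+1)$. Hence $R_B\ge T/4\ge\frac122^{\gamma n}$. ∎

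*Proof of Theorem 2(b).* We must show that no cavity field can suppress the signal. Let $B=V_n$, and choose a multiple $m$ of $r$ with $\sqrt n\le n-m\le\sqrt n+r$.

Suppose that a subcommunity $D$ of level $m$ has $R_D\ge c2^{\gamma m}$. For some $\mu$, the vector $v=\langle M_D\,\mathrm{sign}(M_D\cdot e_\mu)\rangle_D$ has length at least $R_D/p$. It satisfies $\langle|u\cdot M_D|\rangle_D\ge|u\cdot v|$ for all $u$. By Lemma 1 and rotation invariance, with probability bounded below there is such a vector whose direction lies within $1/(2\sqrt p)$ of any prescribed basis vector.

Group the subcommunities into disjoint $p$-tuples, and prescribe $e_1,\dots,e_p$ within each tuple. By independence, outside an event of probability $(1-c)^{\lfloor2^{n-m}/p\rfloor}$,

$$\max_D\langle|u\cdot M_D|\rangle_D\ge R:=c2^{\gamma m}\quad\text{for every unit vector }u. \tag{7}$$

Assume (7), and put $F(g)=\log(Z_B(g)/Z_B)\ge0$. From $Z_B(g)\ge\prod_DZ_D(g)$ and (6),

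$$F(g)+\Gamma\Delta_B\ge\sum_D\log\langle\cosh(g\cdot M_D)\rangle_D\ge R|g|-\log2 .$$

Hence $F(g)+\Delta_B/2\ge R|g|/(2\Gamma)-1$ for every $g\in\mathbb R^p$. Moreover $\Delta_B\ge\kappa_nR^2/2$ by (4).

Put $x=2^{\gamma'n}$. For large $n$ we have $x\le R/(2\Gamma)$ and $x=o(R)$, since $R/\Gamma\ge2^{\gamma n-C\sqrt n}$. By (2) and (5), for every outside configuration, the conditional probability of $|M_B|\le x$ is at most

$$\exp\big(C\kappa_nx^2+|h_B|x-\Delta_B-F(h_B)\big)\le\exp\big(1-\kappa_nR^2/8\big).$$

This bound and the probability that (7) fails are both below $2^{-n-1}$ for large $n$, uniformly in $\beta\ge\beta_0$. ∎

*Proof of Theorem 2(c).* For $n$ a positive multiple of $r$, Jensen's inequality and Lemma 1 give $\alpha_n(h)-\alpha_n(0)\ge c|h|2^{(\gamma-1)n}-2^{-n}$. By (3),

$$\alpha(h)-\alpha(0)\ge c|h|2^{(\gamma-1)n}-C_\beta2^{(1-2\rho)n}.$$

Take the first such $n$ for which the first term is at least twice the second. This gives the stated power. We have $\nu<2$ because $\rho+\gamma>3/2$, and $\nu>1$ because $\gamma<1$. ∎

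***A conservation law for two replicas.*** A large signal does not by itself imply freezing, since its direction could fluctuate. We use the familiar principle that a continuous random parameter concentrates its conjugate observable (see, e.g., [18]). We need a version that also applies to configurations of exponentially small weight.

**Lemma 2.** *Let $t$ be uniform on an interval of length $\ell$, and let $\omega_t\propto e^{U_t}$ be a probability on a finite set. Suppose that $|\dot U_t(\sigma)|,|\ddot U_t(\sigma)|\le S(\sigma)$ for all real $t$. Given $t$, draw $\sigma$ from $\omega_t$ and, independently, $\sigma'$ from a probability $\omega_t'\le e^a\omega_t$, where $a\ge0$. Put*

$$S^*=\max(S(\sigma),S(\sigma')),\qquad X=|\dot U_t(\sigma)-\dot U_t(\sigma')|,\qquad z=(1+a)/\lambda .$$

*For $\lambda,\delta>0$ and $j\ge1$,*

$$\mathbb P(S^*\ge\lambda,\ X>\delta S^*)\le C\sqrt z/\delta, \tag{8}$$
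$$\mathbb P(\lambda\le S^*\le2^j\lambda,\ X>\delta\sqrt{\lambda S^*})\le Cj\sqrt z/\delta, \tag{9}$$

*where $C$ depends only on a lower bound for $\ell$.*

*Proof.* By summing over the ranges $2^i\lambda\le S^*<2^{i+1}\lambda$, it suffices to prove

$$\mathbb P(S^*\le s,\ X>u)\le Cy,\qquad y=\sqrt{(1+a)s}/u .$$

We may assume that $y\le1$ and that $\{S\le s\}$ is nonempty. Let $f(t)=\log\sum_{S(\sigma)\le s}e^{U_t(\sigma)}$, so that $|f'|\le s$.

For $\tau>0$, let $\Phi(t)$ be the logarithm of the mean of $e^{\tau(\dot U_t(\sigma)-\dot U_t(\sigma'))}$ for two independent samples of $\omega_t(\cdot\,|\,S\le s)$. Jensen's inequality and Taylor's formula give

$$0\le\Phi(t)\le f(t+\tau)+f(t-\tau)-2f(t)+s\tau^2 .$$

The integral of the second difference over the interval is at most $2s\tau^2$. Thus $\mathbb E\Phi\le(1+2/\ell)s\tau^2$. Given $t$, our event has probability at most $2e^{a+\Phi(t)-\tau u}$. Applying Markov's inequality to $\{\Phi>\tau u/2\}$,

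$$\mathbb P(S^*\le s,\ X>u)\le Cs\tau/u+2e^{a-\tau u/2}.$$

Choose $\tau=2(1+a)/(uy)$. ∎

The gains will fix the lengths of the signals, and the rotations will fix their torques. The next lemma shows that these data fix the angle between replicas. Write $v\wedge\phi=v\phi^T-\phi v^T$, normed so that $|v\wedge\phi|^2=|v|^2|\phi|^2-(v\cdot\phi)^2$.

**Lemma 3.** *For $i=0,1,2$, let $v_i,v_i'$ be unit vectors and let $x_i\ge0$ with $\sum x_i=1$. Let $\max(|\phi|,|\phi'|)=1$, with $v_i\cdot\phi\ge0$ and $v_i'\cdot\phi'\ge0$. Put*

$$\begin{aligned}d={}&|v_1\cdot v_2-v_1'\cdot v_2'|+\sum_i|v_i\wedge\phi-v_i'\wedge\phi'|\\&+|x_0v_0-x_1v_1-x_2v_2|+|x_0v_0'-x_1v_1'-x_2v_2'| .\end{aligned}$$

*There are $C,\theta_0>0$, depending only on $p$, such that $|v_i\cdot v_i'-v_0\cdot v_0'|\le Cd^{\theta_0}$ for $i=1,2$.*

*Proof.* We use Łojasiewicz's inequality [19, Cor. 2.6.7]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g=0$ implies $f=0$, then $|f|\le C|g|^{\theta_0}$. It therefore suffices to treat $d=0$. By symmetry assume $|\phi|=1$.

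If $v_1=v_2$, then $v_1'=v_2'$. The linear relations force $v_0=v_1$ and $v_0'=v_1'$, and we are done.

Otherwise some unit vector $v=y_1v_1+y_2v_2$ is orthogonal to $\phi$. This is clear if $v_1,v_2$ span a plane; if $v_2=-v_1$, the sign conditions allow $v=v_1$. The vector $v'=y_1v_1'+y_2v_2'$ is also a unit vector, and $v'\wedge\phi'=v\wedge\phi$ has norm one. Hence $|\phi'|=1$.

Fix $i$ and put $W=v_i\wedge\phi=v_i'\wedge\phi'$. The sign conditions give $v_i\cdot\phi=v_i'\cdot\phi'=\sqrt{1-|W|^2}=:s$. One checks that

$$v_i=(s+W)\phi,\qquad v_i'=(s+W)\phi',\qquad W^2\phi=-(1-s^2)\phi .$$

Since $W$ is antisymmetric, $v_i\cdot v_i'=((s^2-W^2)\phi)\cdot\phi'=\phi\cdot\phi'$. This does not depend on $i$. ∎

Now draw $\sigma$ from $\omega_{k,h}$. Given the disorder, draw $\sigma'$ independently from a probability $\omega'\le e^a\omega_{k,h}$, which may depend measurably on all the disorder. Primes refer to $\sigma'$, and $\mathbb P,\mathbb E$ now include both replicas. Put $q_B=\hat M_B\cdot\hat M_B'$. For a community $B=B_0\subseteq V_k$ with children $B_1,B_2$, define

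$$\mathcal D_B=\sum_{i=0}^2\Big(|q_{B_i}-q_B|+\min\Big\{1,\Big|\frac{|M'_{B_i}|}{|M_{B_i}|}-1\Big|\Big\}\Big).$$

**Proposition.** *There are $C,\theta>0$ with the following property. Let $B$ have level $l\ge1$, let $\lambda>0$ and $j\ge1$, and let $\mathcal G$ be the event that $\lambda\le\kappa_l|M_{B_i}|^2\le2^j\lambda$ for $i=0,1,2$. Then*

$$\mathbb E[\mathcal D_B\mathbf 1_{\mathcal G}]\le Cj\Big(\frac{1+a}\lambda\Big)^\theta. \tag{10}$$

*Proof.* Put $z=(1+a)/\lambda$ and $\delta=z^{1/4}$. As $\mathcal D_B$ is bounded, we may assume that $\delta$ is small. We work on $\mathcal G$ and discard events of total probability at most $Cj\delta$. Below, $D$ is any of $B_0,B_1,B_2$.

*Lengths.* Apply Lemma 2 with $t=K_D/(2\kappa_l)$, which is uniform on an interval of length at least $c\varepsilon$. Here $\dot U=S=\kappa_l|M_D|^2$. By (8) we may assume that $S(\sigma')\ge\lambda/2$ and $S^*\le2^{j+1}\lambda$. By (9) we may then assume that

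$$\big||M_D|-|M_D'|\big|\le\delta\sqrt{\lambda/\kappa_l}\le\delta\min_i|M_{B_i}|. \tag{11}$$

If $D$ is a single site, its two lengths are equal anyway.

*Signs.* Put $\bar K=\sum_{G\supseteq B}K_G\ge\kappa_l$ and $\phi=h+\sum_{G\supseteq B}K_GM_G$, with $G$ running over communities. For all three choices of $D$,

$$\phi=h_D+\bar KM_D .$$

Flipping $D$ shows that $\omega_{k,h}(M_D\cdot h_D<-\lambda/8)\le e^{-\lambda/4}$. For the second replica the bound is $e^{a-\lambda/4}\le C\delta$. So in both replicas we may assume $M_D\cdot h_D\ge-\lambda/8\ge-\bar K|M_D|^2/4$. This implies

$$M_D\cdot\phi>0,\qquad |h_D|+\bar K|M_D|\le2|\phi|. \tag{12}$$

*Torques.* Rotate the patterns in $D$ by a uniform angle $t$ in a coordinate plane. This preserves the law of the disorder. By (2), $\dot U_t$ is, up to sign, the corresponding entry of $M_D\wedge h_D=M_D\wedge\phi$ in the rotated system. The quantity $S=|M_D|(|h_D|+\bar K|M_D|)$ does not depend on $t$, bounds both derivatives, and is at least $\lambda$ in the first replica. Applying (8) in every coordinate plane, and then (11) and (12), we may assume

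$$|\hat M_D\wedge\phi-\hat M_D'\wedge\phi'|\le C\delta\max(|\phi|,|\phi'|).$$

Finally put $r_i=|M_{B_i}|$. We have $\hat M_{B_1}\cdot\hat M_{B_2}=(r_0^2-r_1^2-r_2^2)/(2r_1r_2)$. By (11), on passing to the second replica the numerator changes by at most $C\delta r_1r_2$, and the denominator by a factor $1+O(\delta)$.

Lemma 3 thus applies with $v_i=\hat M_{B_i}$, $v_i'=\hat M'_{B_i}$, $x_i=r_i/(r_0+r_1+r_2)$, the two fields divided by their larger norm, and $d\le C\delta$. Together with (11), this proves (10) with $\theta=\min(1,\theta_0)/4$. ∎

***Edwards–Anderson order.*** *Proof of Theorem 2(a).* Take $h=0$, $a=0$ and two ordinary replicas. Put $\eta_l(\beta)=\sup_{k\ge l}\mathbb E\mathcal D_{V_l}$, and fix $\gamma'\in(\rho,\gamma)$.

For $l>n_0$, use (10) with $\lambda=\kappa_l4^{\gamma'(l-1)}$ and $j=4l$. Part (b) and the bound $\mathbb P(A_{V_l}>4^l)\le C2^{-l}$ give $\mathbb P(\mathcal G^c)\le C2^{-l}$. Hence $\eta_l(\beta)\le C2^{-cl}$, uniformly in $\beta\ge\beta_0$.

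For fixed $l$ and large $x$, with probability close to one the three lengths $|M_{B_i}(\sigma)|$ lie in $[2^{-x},2^x]$ for every $\sigma$. Using (10) with $\lambda=\kappa_l4^{-x}$ and $j=4x$ shows that $\eta_l(\beta)\to0$ as $\beta\to\infty$. By dominated convergence, $\eta(\beta)=\sum_l\eta_l(\beta)\to0$.

At a single site, $q_{\{i\}}=\sigma_i\sigma_i'$. Summing along the branch from $i$ to $V_k$, as in Dyson's level-by-level argument [2], we obtain $\mathbb E|\sigma_i\sigma_i'-q_{V_k}|\le\eta(\beta)$. Therefore

$$\mathbb E\langle\sigma_i\sigma_j\rangle_k^2=1-\mathbb E|\sigma_i\sigma_i'-\sigma_j\sigma_j'|\ge1-2\eta(\beta).$$

The infinite-volume specification is almost surely well defined, since $\sum_l\kappa_lA_{V_l}<\infty$. The conditional distributions of $\omega_k$ in each fixed $V_n$ converge to it uniformly in the boundary condition. If the Gibbs state is unique, it is flip symmetric, and the conditional mean of $\sigma_1$ given the outside of $V_n$ tends uniformly to zero as $n\to\infty$. Then $\langle\sigma_1\sigma_{2^k}\rangle_k\to0$. So uniqueness cannot have probability one when $\eta(\beta)<1/2$.

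Changing finitely many disorder variables changes the Hamiltonian by a bounded function, which preserves the number of Gibbs states. Kolmogorov's zero–one law gives almost sure non-uniqueness. ∎

***Absence of retrieval.*** The variance argument of [15] controls the response to changes of the disorder, which does not directly measure the overlaps. We first show that retrieval would allow the cavity field to be turned at negligible cost. We then show that the Proposition forbids this.

*Proof of Theorem 1.* Constants may now depend on $\beta$. Put

$$m_*=\lim_{t\downarrow0}\frac{\alpha(te_1)-\alpha(0)}t\ge0 .$$

*Step 1: an upper bound on the overlaps.* We claim that

$$\limsup_{n\to\infty}\ \sup_{k\ge n,\ |h|\le1/n}\ \mathbb E\langle|m_{V_n}|^2\rangle_{k,h}\le m_*^2. \tag{13}$$

Fix $\eta>0$, and choose $t>0$ with $\alpha(te_1)-\alpha(0)<t(m_*+\eta)$. Apply the exponential Chebyshev inequality in a finite net of directions, and use the convergence of the pressure. With probability tending to one, $\omega_n(|m_{V_n}|\ge m_*+3\eta)\le Ce^{-t\eta2^n}$.

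By (2), the marginal of $\omega_{k,h}$ on $V_n$ has density at most $e^{2G}$ with respect to $\omega_n$, where $G=A_{V_n}(1/n+\sum_{l>n}K_{V_l}A_{V_l})$. Since $\mathbb EG=o(2^n)$, the same event has vanishing probability under $\mathbb E\omega_{k,h}$. As $2^{-n}A_{V_n}$ is bounded in $L^4$, (13) follows.

It remains to prove $m_*=0$. Suppose that $m_*>0$, and give $V_k$ the stimulus $e_1/k$. By symmetry, convexity and (3),

$$\mathbb E\langle m_{V_n}\cdot e_1\rangle=\mathbb E\langle m_{V_k}\cdot e_1\rangle\ge k\big(\alpha_k(e_1/k)-\alpha_k(0)\big)\ge m_*-Ck2^{(1-2\rho)k}.$$

With (13), this gives $m_{V_n}\to m_*e_1$ in $L^2$, uniformly in $k\ge n$. Along a uniformly chosen descending branch the overlaps form a martingale. Doob's inequality and tree symmetry yield

$$\lim_{n\to\infty}\sup_{k\ge n}\mathbb E\Big\langle\max_{n\le l\le k}|m_{V_l}-m_*e_1|^2\Big\rangle_{k,e_1/k}=0. \tag{14}$$

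*Step 2: the mean response is isotropic.* Following [15], define for every value of the patterns in $V_n$

$$X_{n,k}(\xi_{V_n})=\mathbb E\big[\log Z_k(e_1/k)-\log Z_k(e_2/k)\ \big|\ \xi_{V_n}\big].$$

Remove the term $h_{V_n}\cdot M_{V_n}$ from (2). The remaining inside contribution does not depend on the stimulus, and the two cavity contributions have equal means. Hence

$$|X_{n,k}|\le CA_{V_n}\big(1/k+2^{(1-2\rho)n}\big).$$

For fixed $n$, the gradient of $X_{n,k}$ is bounded by $C_n(1+A_{V_n})$. Along a subsequence $\mathcal K$ of values of $k$, therefore, every $X_{n,k}$ converges locally uniformly and in $L^2$ to a continuous function $X_n$. These functions have mean zero, and since $\rho\ge3/4$,

$$2^{-n/2}|X_n|\le C2^{-n}A_{V_n}. \tag{15}$$

By tree symmetry, $\mathbb E[X_{n'}|\xi_D]=X_n(\xi_D)$ for each community $D\subseteq V_{n'}$ of level $n$. Put $v_n=2^{-n}\mathbb EX_n^2$. Orthogonality gives

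$$2^{-n'}\,\mathbb E\Big(X_{n'}-\sum_DX_n(\xi_D)\Big)^2=v_{n'}-v_n .$$

Thus $v_n$ increases to a limit $v$, which is finite by (15). Apply the central limit theorem to the sum for fixed $n$, and then let $n$ grow. This shows that $2^{-n'/2}X_{n'}$ converges in law to $N(0,v)$. The right side of (15) converges to a constant, so $v=0$. By continuity and the full support of the Gaussian law, $X_n$ vanishes everywhere.

Put $\lambda_n=\kappa_n4^n$, which is of order $2^{(2-2\rho)n}$. Let $x=h_{V_n}/(\kappa_n2^n)$ be the rescaled cavity field. Let $\langle\cdot\rangle_{\rm cav}$ be the cavity average outside $V_n$ with stimulus $e_1/k$, and put

$$\psi_\mu=\log\big\langle\cosh(\lambda_nm_*\,x\cdot e_\mu)\big\rangle_{\rm cav},\qquad \mu=1,2 .$$

Evaluate $X_{n,k}$ at the patterns $(2^nm_*e_1,0,\dots,0)$. By (2) and the exchange of the first two coordinates, the result is $\mathbb E(\psi_1-\psi_2)$. Using also (14), we can choose $k=k(n)>n$ in $\mathcal K$ so large that

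$$|\mathbb E(\psi_1-\psi_2)|\le1,\qquad \frac1k\le\frac{\kappa_n2^n}n,\qquad \mathbb E\langle|m_{V_k}-m_*e_1|^2\rangle\le\frac{e^{-\lambda_n}}n. \tag{16}$$

From now on $n\to\infty$ with this choice, $\omega=\omega_{k,e_1/k}$, and $o(\cdot)$ is understood in probability.

*Step 3: the cavity field can be turned cheaply.* Define

$$x_*=m_*\sum_{l=n+1}^k\frac{K_{V_l}}{\kappa_n}(2^{l-n}-1).$$

It depends only on the gains and lies in a fixed compact subset of $(0,\infty)$. By (2) and (16), in every configuration,

$$|x-x_*e_1|\le\frac1n+C\max_{n\le l\le k}|m_{V_l}-m_*e_1|. \tag{17}$$

Moreover $\max_\sigma|x|$ is bounded in $L^2$. Set

$$f(y)=\lambda_n^{-1}\log\Big\langle\exp\big(\tfrac12\tilde K_{V_n}|M_{V_n}|^2+\lambda_n\,y\cdot m_{V_n}\big)\Big\rangle_n+\text{const},$$

with the constant chosen so that $f(x_*e_1)=m_*x_*$. This function is convex and $2^{-n}A_{V_n}$-Lipschitz. The outside marginal of $\omega$ has density $e^{\lambda_nf(x)-\zeta}$ with respect to the cavity measure, where $\zeta=\log\langle e^{\lambda_nf(x)}\rangle_{\rm cav}$.

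The gradient $\nabla f(x)$ is the conditional mean of $m_{V_n}$ given the outside. By (14) and (17), under $\omega$ we have $x=x_*e_1+o(1)$ and $\nabla f(x)=m_*e_1+o(1)$. Convexity therefore gives, for $u=e_1$ and uniformly for bounded $y$,

$$f(y)\ge f(x_*u)+m_*(u\cdot y-x_*)-o(1). \tag{18}$$

This is a statement about $x_*$ and the increments of $f$ only. Rotating the patterns in $V_n$ shows that it holds for every fixed unit vector $u$.

Taking $y=x_*u'$ in (18) gives $f(x_*u')\ge f(x_*u)-\frac12m_*x_*|u-u'|^2-o(1)$. Join $e_1$ to $u$ along the sphere in $N$ equal steps. The total loss is $O(1/N)$, and $N$ is arbitrary, so $f(x_*u)\ge m_*x_*-o(1)$. Inserting this in (18) and using finite nets of directions,

$$f(x)\ge m_*|x|-o(1)\quad\text{uniformly over all outside configurations.} \tag{19}$$

By (19), $\zeta\ge\psi_2-o(\lambda_n)$. On the other hand, $f(x)\le m_*x\cdot e_1+o(1)$ on a set of $\omega$-measure at least $1/2$. Hence $\zeta\le\psi_1+o(\lambda_n)$.

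The variables $(\psi_1-\psi_2)/\lambda_n$ are bounded in $L^2$. Their negative parts tend to zero in probability by these two inequalities, and their means tend to zero by (16). So they tend to zero in $L^1$, and

$$\zeta=\psi_2+o(\lambda_n). \tag{20}$$

Let $\mathcal E=\{|x-x_*e_1|\le x_*/3\}$. On $\mathcal E$ we have $|x|-|x\cdot e_2|\ge x_*/3$. By (19) and (20), the contribution of $\mathcal E$ to the average defining $e^{\psi_2}$ is at most $\exp(\psi_2-c\lambda_n+o(\lambda_n))$. With probability tending to one, $\mathcal E^c$ therefore contributes at least half of that average. Using (19) and (20) once more,

$$\omega(\mathcal E^c)\ge e^{-\zeta-o(\lambda_n)}\big\langle\cosh(\lambda_nm_*\,x\cdot e_2)\mathbf 1_{\mathcal E^c}\big\rangle_{\rm cav}\ge e^{-o(\lambda_n)} .$$

*Step 4: the contradiction.* Choose deterministic $a_n\in[0,\lambda_n]$ with $a_n/\lambda_n\to0$, such that $\omega(\mathcal E^c)\ge e^{-a_n}$ with probability tending to one. On that event let $\omega'=\omega(\cdot\,|\,\mathcal E^c)$, and otherwise let $\omega'=\omega$. Then $\omega'\le e^{a_n}\omega$, and the second replica lies in $\mathcal E^c$ with probability tending to one.

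By (14), with probability tending to one, the first replica has all the overlaps $m_{V_l}$, $n\le l\le k$, within $m_*/6$ of $m_*e_1$. For $l>n$, the other child of $V_l$ has overlap $2m_{V_l}-m_{V_{l-1}}$, which is then within $m_*/2$ of $m_*e_1$. So the event $\mathcal G$ of the Proposition holds for all these $V_l$ simultaneously, with $\lambda=m_*^2\lambda_l/16$ and $j=6$. Since

$$\sum_{l>n}\Big(\frac{1+a_n}{\lambda_l}\Big)^\theta\le C\Big(\frac{1+a_n}{\lambda_n}\Big)^\theta\to0,$$

we obtain $\sum_{l=n+1}^k\mathcal D_{V_l}=o(1)$.

The last bound in (16) gives $m_{V_k}\to m_*e_1$ in both replicas, so $q_{V_k}=1-o(1)$. Consequently, uniformly in $n\le l\le k$, we have $q_{V_l}=1-o(1)$ and $|M'_{V_l}|/|M_{V_l}|=1+o(1)$. With (14), this gives $\max_l|m'_{V_l}-m_*e_1|=o(1)$. By (17), the second replica lies in $\mathcal E$ with probability tending to one, a contradiction.

Hence $m_*=0$, and (13) completes the proof. ∎

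***Outlook.*** In the range of the Corollary, the cold network retrieves no pattern, yet it is far from disordered. Its communities carry signals much larger than the central-limit size, and these signals lock the neurons together across all scales. Neither serial nor parallel retrieval describes this equilibrium phase.

Several questions remain open. Our proofs use the rotation invariance of Gaussian patterns and do not cover the binary patterns of [1]. The random gains enter only through the length estimate (11). Thus Theorem 2(b,c) also holds at $\varepsilon=0$, but we have not proved Theorem 1 or Theorem 2(a) there. For $p\ge4$ we have obtained the spin-glass phase only with modulated weights. We make no claim about replica symmetry breaking or about the lifetime of metastable retrieval states.
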